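Claude

*Autonomous unpublished manuscript*

MSC 2010: 65K15, 90C47

# Interpolation Conditions for $L$-Smooth Convex-Concave Functions That Are Sufficient up to a Factor $O(\log^3 N)$ in $L$

We study when $N$ points with prescribed values and gradients can be interpolated by a convex-concave function whose partial gradients have a common Lipschitz constant $L$. No structure is imposed on the coupling. We give an explicit infinite family of inequalities, each linear in the function values and the Gram matrices of the data. The family is necessary for interpolation with constant $L$ and sufficient for interpolation with constant $O(L\log^3N)$. The factor does not depend on the dimension or the geometry of the points, and strong convexity and concavity parameters are preserved exactly. A second family, indexed by martingales, is necessary and is sufficient up to the factor $25$. Consequently, the performance estimation problem built on the explicit inequalities is exact up to a polylogarithmic change of $L$.

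Keywords: saddle point, convex-concave functions, interpolation conditions, performance estimation problem, proximal average, martingales

## 1. Introduction

The setting of this paper is the saddle point problem

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x,y),\tag{1.1}$$

where $f$ is convex in $x$, concave in $y$, and has a Lipschitz gradient.

The performance estimation problem (PEP) [1, 2] computes the worst case of a first-order method by optimizing over the oracle answers that the method could receive. This requires constraints describing which answers come from a function of the class. Necessary constraints give valid upper bounds. Without a sufficiency theorem, however, the computed worst case need not resemble any actual function. For smooth convex functions, and for smooth functions without convexity, inequalities between pairs of points are both necessary and sufficient [2, 3].

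For problem (1.1), Krivchenko, Gasnikov and Kovalev [4] obtained exact conditions in the nonsmooth, separable, bilinear and bilinear-coupled cases, building on [2, 5]. They left the general smooth class open. Necessary inequalities for that class were used in [6] and strengthened in [7], where the interpolation problem is again recorded as unsolved. For Lipschitz monotone operators the natural pairwise inequalities are known to be insufficient [8], and [9] gives a general procedure for strengthening such inequalities.

We solve the problem up to a polylogarithmic factor when the three smoothness constants have a common value $L$. The results are as follows.

- Explicit inequalities are necessary for interpolation with constant $L$ and sufficient with constant $O(L\log^3N)$, in every dimension (Theorem 3). The strong convexity and concavity parameters are unchanged (Corollary 1).
- Inequalities indexed by martingales are necessary with constant $L$ and sufficient with constant $25L$ (Theorem 2).
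- The inequalities of Theorem 3 are indexed by matrices. Their one-row version can lose a factor of order $\sqrt N/\log N$ (Theorem 4). For strongly-convex-strongly-concave (SCSC) functions it loses only logarithms of $N$ and of the condition number, if half of the strong convexity is given up (Theorem 5).
- The value of the resulting PEP lies between the true worst cases for the constants $L$ and $O(L\log^3N)$ (Theorem 6).

These are not exact conditions. The families are infinite, we claim no efficient way of checking them, and the absolute constant in Theorem 3 is large.

Several tools are borrowed. Partial conjugation of saddle functions goes back to Rockafellar [10]. Building a convex function as an extremum over martingales is the method of Pisier [11] and Burkholder [12]. The proximal average [13] was used for extension problems in [14], and the principle that such an average inherits good properties from just one of its arguments is developed in [15]. The correction process in the proof of Theorem 3 is similar in spirit to the subtraction of a paraproduct in the $T(b)$ theorem [16].

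## 2. Interpolation conditions

### 2.1. Basic definitions

We use the function classes of [4].

**Definition 1.** *The class $S_{\mu_x\mu_yL_xL_yL_{xy}}$ consists of the differentiable functions on $\mathbb R^{d_x}\times\mathbb R^{d_y}$ that are $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$, for which $\nabla_xf$ is $L_x$-Lipschitz in $x$ and $L_{xy}$-Lipschitz in $y$, and $\nabla_yf$ is $L_y$-Lipschitz in $y$ and $L_{xy}$-Lipschitz in $x$. We write $S(L)=S_{00LLL}$.*

**Definition 2.** *Let $I=\{1,\dots,N\}$. A sequence $\{(x_i,y_i,g_i^x,g_i^y,f_i)\}_{i\in I}$ is $\mathcal F$-interpolable if some $f\in\mathcal F$ has value $f_i$ and gradient $(g^x_i,g^y_i)$ at $(x_i,y_i)$ for every $i\in I$.*

Throughout, $N\geqslant2$, $L>0$, $t_+=\max(t,0)$, and $C$ denotes absolute constants. Norms without a subscript are Euclidean, and $e_i$ are standard basis vectors. A vector $a\in\mathbb R^N$ is *balanced* if $\sum_ia_i=0$.

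With a sequence we associate the gaps

$$\Delta_{ij}=f_i-f_j-\langle g_j^x,x_i-x_j\rangle-\langle g_i^y,y_i-y_j\rangle\tag{2.1}$$

and two quadratic forms on balanced vectors:

$$Q^y_L(a)=\Big\|\sum_ia_ig_i^y\Big\|^2-2L^2\Big\|\sum_ia_ix_i\Big\|^2,\qquad Q^x_L(a)=\Big\|\sum_ia_ig_i^x\Big\|^2-2L^2\Big\|\sum_ia_iy_i\Big\|^2.\tag{2.2}$$

The inequalities $\Delta_{ij}\geqslant0$ are the nonsmooth interpolation conditions of [4].

Replacing $f$ by $-f$ and exchanging the two variables interchanges $Q_L^x$ with $Q_L^y$ and $\Delta_{ij}$ with $\Delta_{ji}$. Our conditions come in pairs related by this symmetry, so it is enough to derive the first member of each pair.

### 2.2. Partial conjugation

Put

$$\xi_i=(x_i,g_i^y),\qquad \xi_i^*=(g_i^x,-y_i),\qquad F_i=f_i-\langle g_i^y,y_i\rangle.$$

Expanding the right-hand side below shows that

$$\Delta_{ij}=F_i-F_j-\langle\xi_j^*,\xi_i-\xi_j\rangle.\tag{2.3}$$

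All our necessary conditions come from the next lemma.

**Lemma 1.** *If the sequence is $S(L)$-interpolable, then there is a function $J\colon\mathbb R^N_+\to\mathbb R$, nondecreasing in each coordinate, such that*

$$0\leqslant J(P)\leqslant\sum_iP_i\Delta_{ij}\quad\text{for all }j\in I,\tag{2.4}$$

$$J(P)\geqslant\frac{J(P+a)+J(P-a)}2+\frac{Q^y_L(a)_+}{4L\|P\|_1}\quad\text{for balanced }a\ne0\text{ with }P\pm a\geqslant0.\tag{2.5}$$

*Proof.* Let $f$ be an interpolant. The function $F(x,v)=\sup_y[f(x,y)-\langle v,y\rangle]$ is jointly convex. Concavity in $y$ gives $F(\xi_j)=F_j$. Taking $y=y_j$ in the supremum and using convexity in $x$ gives $\xi_j^*\in\partial F(\xi_j)$.

For any increments $\delta x,\delta y$, smoothness in $y$ gives

$$f(x\pm\delta x,y\pm\delta y)\geqslant f(x\pm\delta x,y)\pm\langle\nabla_yf(x\pm\delta x,y),\delta y\rangle-\tfrac L2\|\delta y\|^2.$$

The average of the two right-hand sides is at least

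$$f(x,y)-L\|\delta x\|\|\delta y\|-\tfrac L2\|\delta y\|^2\geqslant f(x,y)-\tfrac L2\|\delta x\|^2-L\|\delta y\|^2.$$

Use $y\pm\delta y$, with $\delta y=-\delta v/(2L)$, in the suprema defining $F(x\pm\delta x,v\pm\delta v)$, and then maximize over $y$. This yields

$$\frac{F(x+\delta x,v+\delta v)+F(x-\delta x,v-\delta v)}2\geqslant F(x,v)+\frac{\|\delta v\|^2-2L^2\|\delta x\|^2}{4L}.\tag{2.6}$$

By convexity, the last fraction may be replaced by its positive part.

Define $J(0)=0$ and

$$J(P)=\sum_iP_iF_i-\|P\|_1F\Big(\sum_iP_i\xi_i/\|P\|_1\Big).$$

Jensen's inequality, the subgradient inequality at $\xi_j$, and (2.3) give (2.4). The function $J$ is concave and positively homogeneous, hence superadditive. Since it is nonnegative, it is nondecreasing. Finally, (2.5) is (2.6) multiplied by $\|P\|_1$. □

Taking $P_i=|a_i|$ gives the *one-row conditions*: $\Delta_{ij}\geqslant0$ and, for all balanced $a$ and all $j$,

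$$Q_L^y(a)\leqslant4L\|a\|_1\sum_i|a_i|\Delta_{ij},\qquad Q_L^x(a)\leqslant4L\|a\|_1\sum_i|a_i|\Delta_{ji}.\tag{2.7}$$

They already show that necessary pairwise conditions cannot be sufficient with any loss in $L$. Take $x_i=0,1,2$, $g_i^y=0,1,0$ and $y_i=g_i^x=f_i=0$. The three pairs are interpolated by $xy$, $(2-x)y$ and $0$. But all gaps vanish, so $a=(1,-2,1)$ violates (2.7) for every $L$.

### 2.3. Martingale conditions

**Definition 3.** *Let $\varepsilon_1,\dots,\varepsilon_T$, $T\geqslant0$, be independent uniform signs. A simplex martingale is a sequence of probability vectors $p_0,\dots,p_T\in\mathbb R^N$ such that $p_0$ is deterministic and*

$$p_{t+1}=p_t+\varepsilon_{t+1}\nu_t,$$

*where $\nu_t$ is a function of $\varepsilon_1,\dots,\varepsilon_t$.*

The increments $\nu_t$ are balanced and satisfy $|\nu_{ti}|\leqslant p_{ti}$.

We need one result from convex analysis. Write $\operatorname{env}_F(z)=\min_\xi[F(\xi)+\frac12\|\xi-z\|^2]$, and let $\operatorname{prox}_F(z)$ be the minimizer.

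**Theorem 1 (proximal average [13]).** *For closed proper convex functions $F^{(1)},F^{(2)}$ on a Euclidean space, there is a closed proper convex function $F$ with*

$$\operatorname{env}_F=\tfrac12(\operatorname{env}_{F^{(1)}}+\operatorname{env}_{F^{(2)}}),\qquad\operatorname{prox}_F=\tfrac12(\operatorname{prox}_{F^{(1)}}+\operatorname{prox}_{F^{(2)}}).$$

**Theorem 2.** *Consider the following conditions: for every $j\in I$ and every simplex martingale,*

$$\mathbb E\sum_tQ_L^y(\nu_t)_+\leqslant4L\sum_ip_{0i}\Delta_{ij},\qquad\mathbb E\sum_tQ_L^x(\nu_t)_+\leqslant4L\sum_ip_{0i}\Delta_{ji}.\tag{2.8}$$

*Every $S(L)$-interpolable sequence satisfies them. Every sequence that satisfies them is $S(25L)$-interpolable.*

*Proof. Necessity.* Apply (2.5) with $P=p_t$ and $a=\nu_t$, take expectations, sum over $t$, and use (2.4).

*Sufficiency.* Dividing the values and gradients by $L$, we may assume $L=1$. We build two convex functions, each controlling one partial gradient, and then average them.

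For a probability vector $p$, let $V(p)$ be the supremum of $\frac14\mathbb E\sum_tQ_1^y(\nu_t)_+$ over simplex martingales starting at $p$. By (2.8),

$$0\leqslant V(p)\leqslant\sum_ip_i\Delta_{ij}\quad\text{for all }j.\tag{2.9}$$

Making a first step $\pm\nu$ and continuing with arbitrary martingales shows that

$$V(p)\geqslant\tfrac12\big(V(p+\nu)+V(p-\nu)\big)+\tfrac14Q_1^y(\nu)_+.\tag{2.10}$$

Let $F^{(1)}$ be the lower semicontinuous hull of

$$\xi\mapsto\inf\Big\{\sum_ip_iF_i-V(p)\colon\ p\text{ is a probability vector},\ \sum_ip_i\xi_i=\xi\Big\},$$

with $\inf\varnothing=+\infty$. By (2.3) and (2.9), $F^{(1)}\geqslant F_j+\langle\xi_j^*,\cdot-\xi_j\rangle$ and $F^{(1)}(\xi_j)\leqslant F_j$. Therefore

$$F^{(1)}(\xi_j)=F_j,\qquad\xi_j^*\in\partial F^{(1)}(\xi_j).\tag{2.11}$$

Write primal points as $\xi=(x,v)$ and dual points as $\xi^*=(u,-y)$, and let $\delta$ denote the difference between two points. Inequality (2.10) passes to the infimum and to the hull, and gives

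$$F^{(1)}\Big(\frac{\xi+\xi'}2\Big)\leqslant\frac{F^{(1)}(\xi)+F^{(1)}(\xi')}2-\frac{(\|\delta v\|^2-2\|\delta x\|^2)_+}{16}.$$

Thus $F^{(1)}$ is midpoint convex and lower semicontinuous, hence convex. Bounding the left-hand side from below by the subgradient inequalities at $\xi$ and $\xi'$, we obtain

$$\|\delta v\|^2\leqslant2\|\delta x\|^2+4\langle\delta\xi^*,\delta\xi\rangle\quad\text{on the graph of }\partial F^{(1)}.\tag{2.12}$$

Now repeat the construction with $Q_1^x$, the points $\xi_i^*$, the slopes $\xi_i$ and the values $\langle\xi_i^*,\xi_i\rangle-F_i$. The gaps (2.3) of these data are $\Delta_{ji}$, so the second condition in (2.8) applies. Let $F^{(2)}$ be the Fenchel conjugate of the resulting function. It satisfies (2.11), and

$$\|\delta u\|^2\leqslant2\|\delta y\|^2+4\langle\delta\xi^*,\delta\xi\rangle\quad\text{on the graph of }\partial F^{(2)}.\tag{2.13}$$

Let $F$ be given by Theorem 1. Evaluating its two identities at $\xi_j+\xi_j^*$ shows that $F$ also satisfies (2.11). If $\xi^*\in\partial F(\xi)$, the second identity at $\xi+\xi^*$ provides $\eta$ with

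$$\xi^*-\eta\in\partial F^{(1)}(\xi+\eta),\qquad\xi^*+\eta\in\partial F^{(2)}(\xi-\eta).$$

Take two points of the graph of $\partial F$, and put

$$m=\langle\delta\xi^*,\delta\xi\rangle,\quad m_1=\langle\delta\xi^*-\delta\eta,\delta\xi+\delta\eta\rangle,\quad m_2=\langle\delta\xi^*+\delta\eta,\delta\xi-\delta\eta\rangle.$$

Then $m_1,m_2\geqslant0$ and $m_1+m_2+2\|\delta\eta\|^2=2m$. By (2.12) and the Cauchy–Schwarz inequality,

$$\|\delta v\|\leqslant\sqrt2\|\delta x\|+\sqrt3\|\delta\eta\|+2\sqrt{m_1}\leqslant\sqrt2\|\delta x\|+\sqrt{11m}.$$

In the same way, (2.13) gives $\|\delta u\|\leqslant\sqrt2\|\delta y\|+\sqrt{11m}$.

Put $U=\|(\delta u,\delta v)\|$ and $Z=\|(\delta x,\delta y)\|$. Since $m=\langle\delta u,\delta x\rangle-\langle\delta v,\delta y\rangle\leqslant UZ$, we get $U\leqslant\sqrt2Z+\sqrt{22UZ}$. Hence

$$U\leqslant25Z.\tag{2.14}$$

Consider the operator $\mathcal A\colon(x,y)\mapsto(u,-v)$ defined by $(u,-y)\in\partial F(x,v)$. It is monotone, and $\mathrm{Id}+\mathcal A$ is onto because $\mathrm{Id}+\partial F$ is. By Minty's theorem [17], $\mathcal A$ is maximal monotone. In particular, its graph is closed, and $z_\lambda+\lambda\mathcal Az_\lambda=z$ is solvable for all $z$ and $\lambda>0$. By (2.14),

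$$\|\mathcal Az_\lambda\|\leqslant\|\mathcal Az_1\|+25\|z-z_1\|+25\lambda\|\mathcal Az_\lambda\|.$$

So $\mathcal Az_\lambda$ stays bounded and $z_\lambda\to z$ as $\lambda\to0$. Thus $\mathcal A$ is defined everywhere and is $25$-Lipschitz.

Finally, set

$$f(x,y)=\inf_{v'}\,[F(x,v')+\langle v',y\rangle].$$

If $\mathcal A(x,y)=(u,-v)$, the subgradient inequality for $F$ shows that the infimum is attained at $v$ and that

$$f(x',y)\geqslant f(x,y)+\langle u,x'-x\rangle,\qquad f(x,y')\leqslant f(x,y)+\langle v,y'-y\rangle.$$

Hence $f$ is convex-concave. Since $(u,v)$ depends continuously on $(x,y)$, it is the gradient of $f$, and $f\in S(25)$. By (2.11) for $F$, the function $f$ interpolates the sequence. □

### 2.4. Three martingale estimates

To remove the martingales from Theorem 2 we need three elementary estimates. The first two are standard consequences of the Pinsker and Doob inequalities.

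Put $\ell=\ln(N+1)>1$. All processes are adapted to the signs of Definition 3, and $\mathbb E_t$ is expectation given $\varepsilon_1,\dots,\varepsilon_t$. Sums over time end at $T-1$. A positive martingale can be written as $q_{t+1}=q_t(1+\varepsilon_{t+1}\beta_t)$ with $|\beta_t|<1$. We call $\beta_t$ its *relative increments*.

**Lemma 2.** *Let $q$ and $r$ be positive martingales with relative increments $\beta$ and $\rho$. If $1/N\leqslant q_t/r_t\leqslant1+1/N$ for all $t$, then*

$$\mathbb E_t\sum_{k\geqslant t}q_k(\beta_k-\rho_k)^2\leqslant2\ell q_t.$$

*Proof.* By Pinsker's inequality, the conditional expected increment of $q\ln(q/r)$ at time $k$ is

$$q_k\sum_\pm\frac{1\pm\beta_k}2\ln\frac{1\pm\beta_k}{1\pm\rho_k}\geqslant\frac{q_k(\beta_k-\rho_k)^2}2.$$

The bounds on $q/r$ show that the total expected increment after time $t$ is at most $\ell q_t$. □

**Lemma 3.** *Let $\theta_{t1},\dots,\theta_{tN}$ be positive martingales, under any probability measure, with deterministic initial values that sum to $R$. For $\lambda\geqslant1$,*

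$$\mathbb E\sum_i\min\big(\max_t\theta_{ti},\lambda R\big)\leqslant R(1+\ln\lambda+\ln N).$$

*Proof.* Integrating Doob's inequality $\mathbb P(\max_t\theta_{ti}\geqslant z)\leqslant\theta_{0i}/z$ bounds the $i$th term by $\theta_{0i}(1+\ln(\lambda R/\theta_{0i}))$. The entropy of the probability vector $\theta_0/R$ is at most $\ln N$. □

For a process $Y$, write $Y_{t+1}=\bar Y_t+\varepsilon_{t+1}Y_t'$, where $\bar Y_t$ and $Y_t'$ are determined at time $t$.

**Lemma 4.** *Let $0<c\leqslant1$, $|\alpha_t|\leqslant1$ and $\chi_t\in\{0,1\}$. Suppose that real processes $Y$ and $b$ satisfy the backward recursion*

$$Y_t=(1-c\chi_t\alpha_t^2)\bar Y_t+c\chi_t\alpha_tb_t.\tag{2.15}$$

*Then, for every positive martingale $q$ with relative increments $\beta$,*

$$\frac{Y_t^2}{q_t}+\mathbb E_t\sum_{k\geqslant t}\frac{(Y_k'-\beta_k\bar Y_k)^2+c\chi_k\alpha_k^2\bar Y_k^2}{q_k}\leqslant\mathbb E_t\Big[\frac{Y_T^2}{q_T}+c\sum_{k\geqslant t}\frac{\chi_kb_k^2}{q_k}\Big].\tag{2.16}$$

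*Proof.* The Cauchy–Schwarz inequality gives $Y_k^2\leqslant(1-c\chi_k\alpha_k^2)\bar Y_k^2+c\chi_kb_k^2$. Averaging over the two values of $\varepsilon_{k+1}$ gives

$$\mathbb E_k\frac{Y_{k+1}^2}{q_{k+1}}=\frac1{q_k}\Big(\bar Y_k^2+\frac{(Y_k'-\beta_k\bar Y_k)^2}{1-\beta_k^2}\Big).$$

Combine the two relations and sum over $k\geqslant t$. □

### 2.5. Explicit conditions for smooth convex-concave functions

**Definition 4.** *A test matrix is a finite list of nonzero balanced rows $a^1,\dots,a^M\in\mathbb R^N$. Its tail norms and weights are*

$$s_{mi}=\Big(\sum_{k\geqslant m}(a_i^k)^2\Big)^{1/2},\qquad w_m=\sum_is_{mi}.$$

The following theorem is our main result.

**Theorem 3.** *Consider the following conditions: $\Delta_{ij}\geqslant0$ for all $i,j\in I$, and for every $j\in I$ and every test matrix,*

$$\begin{aligned}\sum_m\frac{Q_L^y(a^m)}{w_m}&\leqslant216\,L\ln(4N)\sum_is_{1i}\Delta_{ij},\\ \sum_m\frac{Q_L^x(a^m)}{w_m}&\leqslant216\,L\ln(4N)\sum_is_{1i}\Delta_{ji}.\end{aligned}\tag{2.17}$$

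*Every $S(L)$-interpolable sequence satisfies them. Every sequence that satisfies them is $S(CL\ln^3N)$-interpolable, where $C$ is an absolute constant.*

*Proof. Necessity.* We apply Lemma 1 along a random walk in $\mathbb R_+^N$. The walk makes the steps $\pm a^m$ and discards mass between steps, so that its total mass stays comparable to $w_m$ up to a logarithmic factor.

Put $K=\sqrt{2\ln(4N)}\geqslant2$, $s_m=(s_{mi})_{i\in I}$ and $s_{M+1}=0$. With independent uniform signs $\varepsilon_m$, define $Z_1=0$ and

$$Z_{m+1,i}=\frac{s_{m+1,i}^2}{s_{mi}^2}\big(Z_{mi}+\chi_m\varepsilon_ma_i^m\big),$$

where $0/0=0$. Here $\chi_m=1$ if $|Z_{mi}|\leqslant Ks_{mi}$ for all $i$, and $\chi_m=0$ otherwise. Since $|a_i^m|\leqslant s_{mi}$, induction gives

$$|Z_{mi}|\leqslant(K+1)s_{mi},\qquad|Z_{mi}+\chi_m\varepsilon_ma_i^m|\leqslant(K+1)s_{mi}.\tag{2.18}$$

If $s_{mi}>0$, then $Z_{mi}=s_{mi}^2\sum_{k<m}\chi_k\varepsilon_ka_i^k/s_{ki}^2$. This is a sum of martingale differences whose squared bounds add up to

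$$s_{mi}^4\sum_{k<m}\frac{s_{ki}^2-s_{k+1,i}^2}{s_{ki}^4}\leqslant s_{mi}^4\sum_{k<m}\big(s_{k+1,i}^{-2}-s_{ki}^{-2}\big)\leqslant s_{mi}^2.$$

The Azuma–Hoeffding inequality gives $\mathbb P(\chi_m=0)\leqslant2Ne^{-K^2/2}=\frac12$.

Set $P_m=2(K+1)s_m+Z_m$. By (2.18), $P_m\pm a^m\geqslant0$ and $\|P_m\|_1\leqslant3(K+1)w_m$. Also, (2.18) and the inequality $1-z^2\leqslant2(1-z)$ for $z=s_{m+1,i}/s_{mi}$ give

$$P_{m+1}\leqslant P_m+\chi_m\varepsilon_ma^m$$

in every coordinate. Since $J$ is nondecreasing, (2.5) yields

$$\mathbb EJ(P_m)-\mathbb EJ(P_{m+1})\geqslant\frac{Q_L^y(a^m)_+}{24L(K+1)w_m}.$$

Sum over $m$ and use $J(P_1)\leqslant2(K+1)\sum_is_{1i}\Delta_{ij}$. Since $48(K+1)^2\leqslant108K^2=216\ln(4N)$, we obtain (2.17). The gaps are nonnegative by (2.4).

*Sufficiency.* We verify the conditions of Theorem 2 with a larger constant. Fix $j$ and $\tau>0$, and put

$$Ga=\sum_ia_ig_i^y,\qquad Xa=\sqrt2L\sum_ia_ix_i,\qquad D_i=216L\ln(4N)\Delta_{ij}+\tau.$$

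Write $Q(a)=Q_L^y(a)=\|Ga\|^2-\|Xa\|^2$. Deleting rows of a test matrix does not increase the remaining tail norms or weights. Applying (2.17) to the rows with $Q>0$ therefore gives

$$\sum_m\frac{Q(a^m)_+}{w_m}\leqslant\sum_iD_i\Big(\sum_m(a_i^m)^2\Big)^{1/2}.\tag{2.19}$$

Zero rows may be included here, with their terms read as zero.

We claim that every simplex martingale satisfies

$$\mathbb E\sum_t\big(\|G\nu_t\|^2-9\|X\nu_t\|^2\big)_+\leqslant10^4\ell^2\sum_iD_ip_{0i}.\tag{2.20}$$

Let $\sigma_t=\sum_iD_ip_{ti}$, and let $\alpha_t$ be the relative increments of this positive martingale. The plan is to apply (2.19) along a path of the martingale. The rows $\nu_t/\sigma_t$ would not do, because their components $\alpha_tp_t/\sigma_t$ can accumulate without bound. We first correct the increments to cancel these components.

**Step 1: corrected increments.** Let $\chi_t$ now be the indicator of $\|G\nu_t\|>3\|X\nu_t\|$, and let $c=1/(4\ell)\leqslant\frac14$. Define vector processes $B$ and $d$ by

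$$B_T=0,\qquad B_t=(1-c\chi_t\alpha_t^2)\bar B_t+c\chi_t\alpha_t\nu_t,\qquad d_t=\chi_t(\nu_t-B_t').$$

The vector $d_t$ is balanced and is determined at time $t$.

Apply Lemma 4 with $q\equiv1$ to each coordinate of $GB$. This gives

$$\mathbb E\sum_t\|GB_t'\|^2\leqslant\tfrac14\,\mathbb E\sum_t\chi_t\|G\nu_t\|^2,$$

and the same holds for $X$. By the triangle inequality in the space of square-summable processes,

$$\mathbb E\sum_tQ(d_t)\geqslant\mathbb E\sum_t\chi_t\big(\tfrac14\|G\nu_t\|^2-\tfrac94\|X\nu_t\|^2\big)=\tfrac14\,\mathbb E\sum_t\big(\|G\nu_t\|^2-9\|X\nu_t\|^2\big)_+.\tag{2.21}$$

**Step 2: two weighted bounds.** Introduce the positive martingales

$$q_{ti}=p_{ti}+\frac1N,\qquad\hat q_{ti}=D_ip_{ti}+\frac{\sigma_t}N.$$

Their sums over $i$ are $2$ and $2\sigma_t$. We show that

$$\mathbb E_t\sum_{k\geqslant t}\frac{d_{ki}^2}{q_{ki}}\leqslant17\ell q_{ti},\qquad\mathbb E\sum_k\frac{D_i^2d_{ki}^2}{\hat q_{ki}}\leqslant32\ell\hat q_{0i}.\tag{2.22}$$

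Fix $i$ and omit it from $q$ and $\hat q$.

For the first bound, let $\beta$ be the relative increments of $q$. The process $Y_t=B_{ti}$ satisfies (2.15) with $b_t=\nu_{ti}=q_t\beta_t$. By Lemma 2 with $r\equiv1$, the right-hand side of (2.16) is at most $2c\ell q_t=q_t/2$. Hence $|Y_t|\leqslant q_t$ for all $t$, and so $|\bar Y_t|\leqslant q_t$. Now

$$\nu_{ki}-Y_k'=\beta_k(q_k-\bar Y_k)-(Y_k'-\beta_k\bar Y_k),$$

which gives $d_{ki}^2\leqslant8q_k^2\beta_k^2+2(Y_k'-\beta_k\bar Y_k)^2$. Lemma 2 and (2.16) bound the first sum in (2.22) by $16\ell q_t+q_t\leqslant17\ell q_t$.

For the second bound, let $\beta$ be the relative increments of $\hat q$. The process $Y_t=D_i(p_{ti}-B_{ti})$ satisfies (2.15) with

$$b_t=D_i(\alpha_tp_{ti}-\nu_{ti})=\hat q_t(\alpha_t-\beta_t),\qquad0\leqslant Y_T\leqslant\hat q_T.$$

By Lemma 2 with $r=\sigma$, the right-hand side of (2.16) for the weight $\hat q$ is at most $\frac32\hat q_t$. As before, it follows that $\bar Y_t^2\leqslant\frac32\hat q_t^2$. Decompose

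$$D_id_{ki}=\chi_kY_k'=\chi_k(Y_k'-\beta_k\bar Y_k)+\chi_k(\beta_k-\alpha_k)\bar Y_k+\chi_k\alpha_k\bar Y_k.$$

Square each term, divide by $\hat q_k$, sum over $k$ and take expectations. By (2.16), the first and third terms give at most $\frac32\hat q_0$ and $6\ell\hat q_0$. By Lemma 2, the second gives at most $3\ell\hat q_0$. Since $3(\frac32+9\ell)\leqslant32\ell$, (2.22) is proved.

**Step 3: a random test matrix.** Let $\tilde{\mathbb P}$ have density $\sigma_T/\sigma_0$ with respect to $\mathbb P$. If $H$ is determined at time $k\geqslant t$, then

$$\tilde{\mathbb E}_t[H/\sigma_k]=\mathbb E_t[H]/\sigma_t.\tag{2.23}$$

In particular, $q_{ti}/\sigma_t$ and $\hat q_{ti}/\sigma_t$ are $\tilde{\mathbb P}$-martingales. We apply (2.19) to the rows $a^t=d_t/\sigma_t$, $0\leqslant t<T$, and average under $\tilde{\mathbb P}$.

Consider first the right-hand side. The ratios $\hat q_{ti}/\sigma_t$ sum to $2$, so Lemma 3 with $\lambda=1$ gives $\tilde{\mathbb E}\sum_i\max_t(\hat q_{ti}/\sigma_t)\leqslant4\ell$. By the Cauchy–Schwarz inequality, (2.22) and (2.23),

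$$\tilde{\mathbb E}\sum_iD_i\Big(\sum_t(a_i^t)^2\Big)^{1/2}\leqslant\Big(\tilde{\mathbb E}\sum_i\max_t\frac{\hat q_{ti}}{\sigma_t}\Big)^{1/2}\Big(\tilde{\mathbb E}\sum_{i,t}\frac{D_i^2d_{ti}^2}{\hat q_{ti}\sigma_t}\Big)^{1/2}\leqslant\sqrt{4\ell\cdot64\ell}=16\ell.\tag{2.24}$$

For the left-hand side, the Cauchy–Schwarz inequality gives $w_t^2\leqslant H_1H_2$, where

$$H_1=\sum_i\max_{k\geqslant t}\frac{q_{ki}}{\sigma_k},\qquad H_2=\sum_i\sum_{k\geqslant t}\frac{d_{ki}^2}{q_{ki}\sigma_k}.$$

Condition on the first $t$ signs, and use Lemma 3 with $R=2/\sigma_t$ and $\lambda=20\ell$. If $H_1>\lambda R$, then the truncated sum in that lemma is at least $\lambda R$. Therefore

$$\tilde{\mathbb P}_t\big(H_1>40\ell/\sigma_t\big)\leqslant\frac{1+\ln(20\ell)+\ln N}{20\ell}\leqslant\frac14.$$

By (2.22) and (2.23), $\tilde{\mathbb E}_tH_2\leqslant34\ell/\sigma_t$, so $\tilde{\mathbb P}_t(H_2>136\ell/\sigma_t)\leqslant\frac14$. Thus $w_t\leqslant74\ell/\sigma_t$ with conditional probability at least $\frac12$. Since $a^t$ is determined at time $t$,

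$$\tilde{\mathbb E}\,\frac{Q(a^t)_+}{w_t}\geqslant\frac1{148\ell}\,\tilde{\mathbb E}\,\frac{Q(d_t)_+}{\sigma_t}=\frac{\mathbb E\,Q(d_t)_+}{148\ell\sigma_0}.$$

Together with (2.19) and (2.24), this gives $\mathbb E\sum_tQ(d_t)_+\leqslant2368\,\ell^2\sigma_0$. Now (2.21) proves the claim (2.20).

Let $\tau\to0$ and put $L_1=54\cdot10^4\ell^2\ln(4N)L$. Since $L_1\geqslant3L$, (2.20) implies the first condition in (2.8) with $L_1$ in place of $L$. The second follows by symmetry. By Theorem 2, the sequence is $S(25L_1)$-interpolable, and $25L_1\leqslant CL\ln^3N$. □

To include strong convexity, define the *$(\mu_x,\mu_y)$-reduced sequence* by replacing $g_i^x$, $g_i^y$, $f_i$ with

$$g_i^x-\mu_xx_i,\qquad g_i^y+\mu_yy_i,\qquad f_i-\tfrac{\mu_x}2\|x_i\|^2+\tfrac{\mu_y}2\|y_i\|^2.$$

**Corollary 1.** *Let $0\leqslant\mu_x,\mu_y\leqslant L$. If a sequence is $S_{\mu_x\mu_yLLL}$-interpolable, then its $(\mu_x,\mu_y)$-reduced sequence satisfies the conditions of Theorem 3. Conversely, those conditions imply $S_{\mu_x\mu_yL'L'L'}$-interpolability with $L'=CL\ln^3N$.*

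*Proof.* Subtracting $\frac{\mu_x}2\|x\|^2-\frac{\mu_y}2\|y\|^2$ maps $S_{\mu_x\mu_yLLL}$ into $S(L)$. Adding it back restores $\mu_x$ and $\mu_y$ and increases each smoothness constant by at most $L$. □

The substitution $(x,y)\mapsto(\lambda x,y/\lambda)$ extends the result to the classes with $L_{xy}^2=L_xL_y>0$. We do not treat the regimes in which $L_{xy}^2$ and $L_xL_y$ have different orders.

### 2.6. One-row conditions

Up to the constant, (2.7) is the case $M=1$ of (2.17). In general this case is not enough for Theorem 3.

**Theorem 4.** *Let $M$ be a power of two and $N=2M+1$. There is a sequence of $N$ points, with $d_x=d_y=M$, that satisfies the one-row conditions with $L=1$ but is $S(L')$-interpolable only if $L'\geqslant\sqrt M/(1296\ln(4N))$.*

*Proof.* Let $h^1,\dots,h^M\in\{\pm1\}^M$ be the mutually orthogonal rows of a Hadamard matrix. Put $r_m=2^{m-M-1}$ and $\lambda=M2^{M+1}$. All $y_i$ are zero, and the remaining data are as follows.

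| Point | $x$ | $g^x$ | $g^y$ | $f$ |
|---|---|---|---|---|
| origin | $0$ | $0$ | $0$ | $0$ |
| near, $1\leqslant m\leqslant M$ | $\lambda r_mh^m/M$ | $0$ | $\sqrt{r_m}\,e_m$ | $0$ |
| far, $1\leqslant k\leqslant M$ | $\lambda e_k$ | $4e_k/\lambda$ | $0$ | $1$ |

By (2.1), $\Delta_{ij}\geqslant1$ if $i\ne j$ and at least one of the two points is far. All other gaps vanish.

Let a balanced vector $a$ have near part $\gamma\in\mathbb R^M$ and far part $b\in\mathbb R^M$. Since $\sum_{i\ne j}|a_i|\geqslant\|a\|_1/2$, both sums of gaps in (2.7) are at least $\|b\|_1/2$. It is therefore enough to bound both quadratic forms by $2\|a\|_1\|b\|_1$.

For $Q_1^x(a)=16\|b\|^2/\lambda^2$ this is clear. For the other form, put $z=\sum_ia_ix_i$ and $\Gamma=\sum_mr_m\gamma_m^2$. Orthogonality gives $r_m\gamma_m=\langle h^m,z/\lambda-b\rangle$. Since $\|\gamma\|_1\leqslant\sqrt{M\Gamma/r_1}$,

$$\Gamma\leqslant\|\gamma\|_1\big(\|b\|_1+\sqrt M\|z\|/\lambda\big)\leqslant\|\gamma\|_1\|b\|_1+\sqrt\Gamma\,\|z\|.$$

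Hence $Q_1^y(a)=\Gamma-2\|z\|^2\leqslant2\|a\|_1\|b\|_1$, and (2.7) holds.

Now let the row $a^m$ have $\gamma=e_m/r_m$ and $b=-h^m/M$, with the coefficient of the origin chosen to balance it. Then $\sum_ia_i^mx_i=0$, so $Q_{L'}^y(a^m)=1/r_m$ for every $L'$. Moreover, $\|a^m\|_1\leqslant3/r_m$, which gives $w_m\leqslant6/r_m$. At each far point, $s_{1i}=1/\sqrt M$. With $j$ the origin, the necessary condition (2.17) implies $M/6\leqslant216L'\ln(4N)\sqrt M$. □

Many gaps vanish in this example. When the gaps are bounded below, one row suffices.

**Theorem 5.** *Suppose that a sequence satisfies (2.7) and that, for some $\kappa\geqslant1$,*

$$\Delta_{ij}\geqslant\frac L\kappa\big(\|x_i-x_j\|^2+\|y_i-y_j\|^2\big)\quad\text{for all }i,j\in I.\tag{2.25}$$

*Then it is $S\big(CL\sqrt{\ln N}\ln(N\kappa)\big)$-interpolable.*

*Proof.* Normalize $L=1$, fix $j$, and use $G$ and $X$ from the proof of Theorem 3. By (2.25) and (2.7),

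$$\|X(e_i-e_j)\|^2\leqslant2\kappa\Delta_{ij},\qquad\|G(e_i-e_j)\|^2\leqslant10\kappa\Delta_{ij}.$$

Take a simplex martingale, and put $p_{ti}^*=\max_{k\leqslant t}p_{ki}$ and $n_0=\lceil\log_2(N\kappa)\rceil$. Call $i$ *small* at time $t$ if $p_{ti}^*\leqslant2^{-n_0}$, and *large* otherwise.

Split $\nu_t=\nu'+\nu''$ with $\nu''=\sum_{i\text{ small}}\nu_{ti}(e_i-e_j)$. Then $\nu'$ is balanced and $\|\nu'\|_1\leqslant\|\nu_t\|_1$. Apply (2.7) to $\nu'$ and the Cauchy–Schwarz inequality to $\nu''$. Since $\Delta_{jj}=0$, this gives

$$\|G\nu_t\|^2-4\|X\nu_t\|^2\leqslant8\|\nu_t\|_1\sum_{i\text{ large}}\Delta_{ij}|\nu_{ti}|+28N\kappa\sum_{i\text{ small}}\Delta_{ij}\nu_{ti}^2.\tag{2.26}$$

Fix $i$. For $n\geqslant1$, let stage $n$ consist of the times with $2^{-n}<p_{ti}^*\leqslant2^{1-n}$. It is an interval between two stopping times, and by Doob's inequality it is nonempty with probability at most $2^np_{0i}$. Outside all stages, $\nu_{ti}=0$.

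Condition on the start of the stage. A step at most doubles $p_{ti}$, so this coordinate is at most $2^{2-n}$ when the stage ends. Hence the expected sum of $\nu_{ti}^2$ over the stage is at most $4^{2-n}$. The expected sum of $\|\nu_t\|_1^2$ is at most $8\ell$, by Lemma 2 and the inequality $\|\nu_t\|_1^2\leqslant2\sum_{i'}\nu_{ti'}^2/(p_{ti'}+1/N)$.

Thus stage $n$ contributes at most $12\sqrt\ell\,p_{0i}$ to $\mathbb E\sum_t\|\nu_t\|_1|\nu_{ti}|$, and at most $2^{4-n}p_{0i}$ to $\mathbb E\sum_t\nu_{ti}^2$. Use the first bound for $n\leqslant n_0$ and the second for $n>n_0$. From (2.26),

$$\mathbb E\sum_t\big(\|G\nu_t\|^2-4\|X\nu_t\|^2\big)_+\leqslant\big(96n_0\sqrt\ell+448\big)\sum_ip_{0i}\Delta_{ij}.$$

Symmetry and Theorem 2 complete the proof. □

For the SCSC class $S_{\mu\mu LLL}$ with $0<\mu\leqslant L$, apply Theorem 5 to the $(\mu/2,\mu/2)$-reduced sequence. Conditions (2.7) and (2.25), with $\kappa=4L/\mu$, are then necessary. They are sufficient for interpolation with strong convexity and concavity $\mu/2$ and smoothness $CL\sqrt{\ln N}\ln(N\kappa)$.

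## 3. PEP for smooth min-max problems

### 3.1. PEP construction

Fix $0\leqslant\mu_x,\mu_y\leqslant L$ and a deterministic first-order method. Let $I$ index the query points, the saddle point, and any other points used by the performance criterion. Let $\mathcal D$ be the set of sequences that obey the update rules, the initial condition and the optimality condition at the saddle point. We assume that these requirements, and the criterion $\mathcal E$, depend on $f$ only through the sequence.

The true worst case is

$$\omega(L)=\sup\{\mathcal E(A)\colon A\in\mathcal D\text{ is }S_{\mu_x\mu_yLLL}\text{-interpolable}\}.$$

Let $\hat\omega(L)$ be the same supremum over all $A\in\mathcal D$ whose $(\mu_x,\mu_y)$-reduced sequence satisfies the conditions of Theorem 3.

As in [4], let $W_x$ be the Gram matrix of the vectors $x_i,g_i^x$, and let $W_y$ be that of $y_i,g_i^y$. For a fixed test matrix, the numbers $s_{mi}$ and $w_m$ are constants. Each inequality (2.17) is therefore linear in $(W_x,W_y,f_1,\dots,f_N)$.

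Suppose that the method has fixed steps, that the criterion and initial condition are linear in these variables, and that $d_x,d_y\geqslant2N$. Then $\hat\omega(L)$ is the value of a convex semi-infinite program. Any finite selection of test matrices gives a semidefinite program whose value is an upper bound on $\omega(L)$.

### 3.2. Tightness of the PEP

**Theorem 6.** *With the method, the criterion, $\mu_x$ and $\mu_y$ held fixed,*

$$\omega(L)\leqslant\hat\omega(L)\leqslant\omega\big(CL\ln^3N\big),$$

*where $C$ is an absolute constant.*

*Proof.* By Corollary 1, the three feasible sets are nested. □

Every feasible trajectory of this PEP is thus the exact trajectory of the same method on an actual function, with the same $\mu_x,\mu_y$ and a smoothness constant larger by a factor $O(\log^3N)$. Equivalently, every guarantee that is true for the constant $CL\ln^3N$ is implied by the conditions of Theorem 3 for the constant $L$. We do not know the smallest power of $\log N$ for which Theorem 3 holds.
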